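# Node-Level Differential Privacy for Learning on Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider private learning from examples that belong to several users at once, such as e-mails or group photographs. The usual method caps the number of examples per user and then trains a private model. Choosing the examples can reveal who shares data with whom, so the method treats the ownership hypergraph as public. Removing this assumption was an open problem for examples with three or more owners.

We give a polynomial-time selection rule that turns any example-level private learner into one that also protects the hypergraph. It keeps, in expectation, as many examples as the best selection with $D$ examples per user. Its privacy cost is that of a group of $D\cdot m^{o(1)}$ examples, where $m$ bounds the size of the data set, whenever $1/\epsilon$, $\log(1/\delta)$ and the number of owners per example are polylogarithmic in $m$. A second rule subsamples the data, allows any number of owners, and loses only two logarithmic factors at constant $\epsilon$.

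Both rules are optimal on every hypergraph up to these factors. For convex empirical risk minimization, we come within a factor $m^{o(1)}$ of the best learner for which the hypergraph is public.

## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) limits what a trained model reveals about any one person. Most private learners assume that each example has a single owner. An e-mail, however, concerns its sender and all of its recipients, and the list of recipients can be as sensitive as the text.

Such a data set $H$ is a hypergraph. Its nodes are users, and each example $i$ is a hyperedge $O_i$ that lists its owners. Write $H_v$ for the set of examples owned by $v$. Some users own far more examples than others, so training starts with *contribution bounding*, which keeps as many examples as possible subject to a cap of $D$ per user. No such selection is larger than

$$
\nu_D(H)=\max_{w\in\mathcal P_D(H)}\sum_{i\in H}w_i,\qquad 
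\mathcal P_D(H)=\Big\{w\in[0,1]^H:\ \sum_{i\in H_v}w_i\le D\ \ \forall v\Big\}. \tag{1}
$$

A learner that protects groups of $D$ examples is then run on the selection.

Ganesh et al. (2025) introduced this approach under *fixed-graph* DP, which hides the contents of a user's examples but not their existence or their co-owners. They left open whether one can train under full *node-level* DP, which hides all three. Bobocea and Smith (2026) give fully node-private gradient descent for graphs, and explicitly leave the hypergraph version of the question unaddressed.

The difficulty is that removing a user changes which *other* examples are selected. The removal frees capacity for her co-owners, who admit new examples, which displace further examples. Intuitively, each step of this chain passes a change to one user in a graph, but to $r-1$ users when examples have $r$ owners. For $r\ge3$ the change can multiply at every step.

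Our approach allows the change to multiply. We assign a price to each user through a convex program, and show that the effect of one user on the prices splits in two. The nearby part is moderate in $\ell_1$, and the learner's own privacy hides it. The distant part may be large in $\ell_1$, but it is tiny in $\ell_2$, and a little noise on the prices hides it.

### 1.1 Contributions

1. We answer the hypergraph question affirmatively, up to a subpolynomial factor and for arbitrary learners. Algorithm 1 keeps at least $\nu_D(H)$ examples in expectation, including all examples whose owners respect the cap. It is node-level private when the learner protects groups of $KD$ examples, where
$$K=\big(r\log(m/\delta)/\epsilon\big)^{O(\sqrt{\log m})}$$
(Theorems 3.3 and 3.4). We assume nothing about the degrees.
2. We give a subsampling rule whose overhead is $O(\log m\,\log(1/\delta)/\epsilon)$, regardless of the number of owners per example (Theorems 3.6 and 3.7).
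3. We show that on no hypergraph can a selection rule do better by more than these factors (Theorem 4.1). For convex losses, we compare with all fixed-graph private algorithms, whether or not they select examples (Theorem 4.2).

### 1.2 Related Work

The closest works are those of Ganesh et al. (2025), who allow hypergraphs but make them public, and Bobocea and Smith (2026), who protect the structure but consider graphs. Our results are aimed at $r\ge3$, and we claim no improvement for $r=2$.

Reductions from node privacy to bounded-degree inputs go back to Blocki et al. (2013) and Kasiviswanathan et al. (2013); see also Jain et al. (2024). They are accurate when the input is close to having bounded degree, whereas we allow any number of users to exceed the cap. The value of a linear program such as (1) has low sensitivity, which suffices for scalar queries (Kasiviswanathan et al., 2013; Dong et al., 2022). A general learner needs the solution rather than the value. Dong et al. (2023) handle vector-valued queries, with error that scales with the largest contribution of a user.

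Several of our ingredients have earlier sources. Proserpio et al. (2014) and Epasto et al. (2020) bound sensitivity by weighting examples. Raskhodnikova and Smith (2016) stabilize flows in graphs by regularization, and Hsu et al. (2016) perturb the dual prices of convex programs. Demko et al. (1984) use polynomial approximation to prove that the entries of a matrix inverse decay with distance. Splitting a perturbation into a shift and a part absorbed by noise is in the spirit of Feldman et al. (2018), and sampling is itself a source of privacy in Raskhodnikova et al. (2021). Our main new step is the $\ell_1+\ell_2$ stability of the prices (Theorem 3.2), which takes the place of $\ell_1$ stability of the weights.

## 2 Preliminaries

### 2.1 Notation

A data set $H$ is a set of at most $m$ examples, where $m\ge3$ is a public bound. We write $L=\ln m$. Example $i$ has a content $x_i$ and a nonempty finite set of owners $O_i$. The *rank* of $H$ is $\max_i|O_i|$. The *degree* of user $v$ is $|H_v|$, and $H-v=H\setminus H_v$. An example is *$D$-light* if all of its owners have degree at most $D$.

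For $w\in[0,1]^H$, the *load* of $v$ is $\sum_{i\in H_v}w_i$. The random set $S_w\subseteq H$ contains each $i$ independently with probability $w_i$. For a vector $y$ indexed by users, $y(O_i)=\sum_{v\in O_i}y_v$. Vectors defined on $H-v$ are extended by zeros when we compare them with vectors defined on $H$. Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$.

### 2.2 Node-Level Differential Privacy

We write $X\approx_{\epsilon,\delta}Y$ if $\Pr[X\in T]\le e^\epsilon\Pr[Y\in T]+\delta$ for all events $T$, and likewise with $X$ and $Y$ exchanged.

**Definition 2.1.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathcal A(H)\approx_{\epsilon,\delta}\mathcal A(H')$ for all neighbors $H,H'$. We use three neighbor relations.

- *Example-level:* $H'$ is $H$ with one example removed.
- *Fixed-graph:* $H'$ is $H$ with the contents of one user's examples changed.
- *Node-level:* $H'=H-u$ for some user $u$.

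An arbitrary change to the examples of $u$, including their number and their co-owners, takes two node-level steps. Node-level DP therefore implies fixed-graph DP, up to constant factors in $\epsilon$ and $\delta$.

## 3 Contribution Bounding via Weights

Both of our algorithms compute weights $w$ from the owner sets alone, and pass $S_w$ to an example-level private learner. The following form of group privacy shows that such a learner hides changes in $w$ that are small in $\ell_1$. Appendix A contains the proofs.

**Lemma 3.1.** *Let $\mathcal A$ be example-level $(\epsilon_0,\delta_0)$-DP with $\epsilon_0\le1$. If $\|w-w'\|_1\le k$ and $2k\epsilon_0\le1$, then $\mathcal A(S_w)\approx_{2k\epsilon_0,\,3k\delta_0}\mathcal A(S_{w'})$.*

It would suffice to have weights that move by $O(D)$ in $\ell_1$ when a user is removed. The standard strong convexity argument gives only $O(\sqrt{D\nu_D\log m})$, as one sees from (7) in the appendix and Cauchy–Schwarz. This can exceed $D$ by a factor of $\sqrt m$. We avoid the loss by making the selection itself hide most of the change.

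### 3.1 Selection with Noisy Prices

In this subsection the rank is at most a public bound $r$. This can be enforced by discarding examples with more owners, since that step commutes with removing a user. Given a cap $D\ge1$, set $B=2rLD$ and define the *prices*

$$
y(H)=\operatorname*{argmin}_{y\ge0}\ \sum_{i\in H}e^{-y(O_i)}+B\sum_v\Big(y_v+\frac r2y_v^2\Big). \tag{2}
$$

These prices give example $i$ the weight $e^{-y(O_i)}$. A user's price is positive only if her load exceeds $B$, and in that case her load is exactly $B(1+ry_v)$. Capacity thus grows slowly with the price, which damps the effect of distant changes.

> **Algorithm 1: Selection with noisy prices**
>
> **Inputs:** data set $H$, cap $D\ge1$, parameters $\epsilon,\delta$, learner $\mathcal A$.
> 1. Compute the prices $y=y(H)$ from (2).
> 2. Set $\Lambda=\ln(32rm/\delta)$ and $\sigma=1/(r\sqrt{2\Lambda})$.
> 3. For each user $v$, set $\tilde y_v=y_v+\sigma\xi_v$, with independent $\xi_v\sim\mathcal N(0,1)$.
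> 4. For each example $i$, set $\tilde w_i=\exp\big(-\sum_{v\in O_i}\max\{0,\ \tilde y_v-1/r\}\big)$.
> 5. **Return** $\mathcal A(S_{\tilde w})$.

The noisy prices are not private by themselves and are never released. Their noise only has to cover the vector $b$ in the next theorem.

**Theorem 3.2 (Stability of prices).** *For every $H$, every user $u$ and every integer $t\ge1$, we can write $y(H)-y(H-u)=a+b$ with*
$$\|a\|_1\le 8r^2L^3\,7^t,\qquad \|b\|_2\le 8rL^2\,e^{-t/\sqrt L}.$$

Neither bound depends on $D$ or on the degree of $u$. Taking $t$ somewhat larger than $\sqrt L$ makes $b$ negligible while $a$ remains subpolynomial. We set

$$
t=\big\lceil\sqrt L\,\ln(32r^2L^2\Lambda/\epsilon)\big\rceil,\qquad K=25600\,r^4L^5\,7^t=\big(r\log(m/\delta)/\epsilon\big)^{O(\sqrt{\log m})}. \tag{3}
$$

Thus $K=m^{o(1)}$ whenever $r$, $1/\epsilon$ and $\log(1/\delta)$ are $e^{o(\sqrt{\log m})}$.

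**Theorem 3.3 (Privacy of Algorithm 1).** *If $\mathcal A$ is example-level $\big(\frac{\epsilon}{KD},\frac{\delta}{KD}\big)$-DP, then Algorithm 1 is node-level $(\epsilon,\delta)$-DP.*

**Theorem 3.4 (Utility of Algorithm 1).** *With probability at least $1-\delta$ over the noise, every $D$-light example has $\tilde w_i=1$, and $\sum_i\tilde w_i\ge\nu_D(H)$.*

With a public hypergraph, one obtains the same statements with a constant in place of $K$, by sampling from a solution of (1). So $K$ bounds the cost of hiding the hypergraph.

**Remark 3.5.** The learner may use the owner sets as well as the contents. Theorem 3.3 therefore converts any edge-private analysis of a hypergraph into a node-private one. It also applies to ordinary graphs when the examples are triangles or other small subgraphs, each owned by its vertices.

### 3.2 Subsampling with Logarithmic Overhead

Under fixed-graph DP, an alternative to group privacy is to subsample the capped data at a rate of order $\epsilon/D$, and then run a $(1,\delta)$-DP learner. At the node level we can match this much more closely. The sampling randomness alone hides the diffuse part of the change.

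> **Algorithm 2: Subsampling with entropic weights**
>
> **Inputs:** data set $H$ of any rank, cap $D\in[1,m]$, parameters $\epsilon,\delta$, learner $\mathcal A$.
> 1. Let $w$ maximize $\sum_i w_i(L+1-\ln w_i)$ over $\mathcal P_D(H)$.
> 2. Set $q=\epsilon^2/\big(2000\,DL\ln(4/\delta)\big)$.
> 3. **Return** $\mathcal A(S_{qw})$.

**Theorem 3.6 (Privacy of Algorithm 2).** *If $\mathcal A$ is example-level $(1,\delta)$-DP, then Algorithm 2 is node-level $(\epsilon,\delta)$-DP.*

**Theorem 3.7 (Utility of Algorithm 2).** *Every $D$-light example is sampled with probability exactly $q$, and $\mathbb E|S_{qw}|\ge q\,\nu_D(H)/2$.*

Two special cases illustrate the guarantees.

**Bounded degree.** If all degrees are at most $D$, then Algorithm 1 passes the entire data set to the learner with probability at least $1-\delta$. Algorithm 2 is then ordinary Poisson subsampling.

**Independent contents.** If the contents are i.i.d. given the owner sets, then both algorithms give the learner an i.i.d. sample. With $D=1$, Algorithm 2 supplies $\Omega\big(\epsilon^2\nu_1(H)/(\log m\log(1/\delta))\big)$ examples in expectation. Example-level sample complexity bounds, for PAC learning or any other task, therefore transfer to node-level DP.

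## 4 Optimality on Every Hypergraph

We first compare with all other ways of selecting examples. A *selection rule* is a randomized map from $H$ to a subset $S(H)\subseteq H$.

**Theorem 4.1 (Limit of selection rules).** *Let $\epsilon_0\in(0,1]$ and $\delta\le\epsilon/(4m)$. Suppose that $\mathcal A(S(\cdot))$ is node-level $(\epsilon,\delta)$-DP for every example-level $(\epsilon_0,0)$-DP algorithm $\mathcal A$. Then for every $H$,*
$$\mathbb E|S(H)|\le\nu_{3\epsilon/\epsilon_0}(H).$$

For $\epsilon_0=\epsilon/(KD)$, this bound is $\nu_{3KD}\le3K\nu_D$, so Algorithm 1 is optimal up to a factor $O(K)$. For $\epsilon_0=1$, it is $\nu_{3\epsilon}\le3\epsilon\nu_1$, so Algorithm 2 with $D=1$ is optimal up to a factor $O(\log m\log(1/\delta)/\epsilon)$.

For convex losses we can compare with arbitrary algorithms. Let $f(\theta;x)$ be convex and $1$-Lipschitz in $\theta$ on the unit ball of $\mathbb R^d$, and let $F_H(\theta)=\sum_{i\in H}f(\theta;x_i)$. The excess risk $F_H(\hat\theta)-\min F_H$ counts all examples, including any that were discarded. Let $\operatorname{cov}_s(H)$ be the largest number of examples that have an owner in some set of $s$ users.

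**Theorem 4.2 (Convex empirical risk minimization).** *Let $s=\lceil\sqrt d/\epsilon\rceil$ and $\delta\le\min\{1/m,\ \epsilon/(2\sqrt d)\}$.*

*(a) There is a polynomial-time node-level $(\epsilon,\delta)$-DP algorithm whose expected excess risk, on every $H$ of rank at most $r$, is at most*
$$\big(r\log(m/\delta)/\epsilon\big)^{O(\sqrt{\log m})}\cdot\operatorname{cov}_s(H).$$

*(b) Let $f(\theta;x)=-\langle\theta,x\rangle$ with $\|x\|_2\le1$. For every collection of owner sets and every fixed-graph $(\epsilon,\delta)$-DP algorithm, some choice of contents makes the expected excess risk at least $\operatorname{cov}_s(H)/200$.*

The algorithm in (a) chooses $D$ privately, then runs Algorithm 1 with noisy gradient descent. Part (b) is a standard fingerprinting argument, included as the benchmark. Its adversary faces an algorithm that may be designed for the given hypergraph.

## 5 Conclusion

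The ownership hypergraph can be protected at subpolynomial cost, for any example-level private learner and any degree distribution. With subsampling and constant $\epsilon$, the cost is two logarithmic factors.

The results are asymptotic, and the constants in (3) are too large for practice. They require $\delta>0$, and Algorithm 1 is not useful when $\epsilon$ is polynomially small in $m$. We do not know whether $K$ can be made polylogarithmic. We also do not know whether, for $r\ge3$, there are weights of near-optimal total mass whose $\ell_1$ sensitivity is $D\cdot m^{o(1)}$. By Lemma 3.1, such weights would extend the reduction to pure DP.

## Appendix A: Proofs

We will twice use the following fact, which holds because $(1+e^{1/2})/4<0.7$:

$$
X\approx_{\epsilon/2,\,\delta/4}Y\ \text{ and }\ Y\approx_{\epsilon/2,\,\delta/4}Z\quad\Longrightarrow\quad X\approx_{\epsilon,\,0.7\delta}Z. \tag{4}
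$$

### A.1 Lemma 3.1

*Proof.* Fix an event $T$ and let $h(w)=\Pr[\mathcal A(S_w)\in T]$. This function is affine in each $w_i$. Let $h_0$ and $h_1$ be its values at $w_i=0$ and $w_i=1$. Example-level privacy gives
$$|\partial_ih|=|h_1-h_0|\le(e^{\epsilon_0}-1)\min\{h_0,h_1\}+\delta_0\le2\epsilon_0h+\delta_0.$$
Along the segment from $w$ to $w'$, parametrized by $[0,1]$, the derivative of $h$ is therefore at most $k(2\epsilon_0h+\delta_0)$. Grönwall's inequality gives
$$h(w')\le e^{2k\epsilon_0}\big(h(w)+k\delta_0\big)\le e^{2k\epsilon_0}h(w)+3k\delta_0.$$
The other direction is symmetric. ∎

### A.2 Theorem 3.2 (Stability of prices)

We start with a decomposition of a matrix inverse. For a positive vector $z$, let $\|x\|_z=\sum_vz_v|x_v|$.

**Lemma A.1.** *Let $Q$ be symmetric and positive semidefinite, with nonnegative entries, and suppose that $Qz\le z$ entrywise. For every vector $g$ and integer $t\ge1$, we can write $(I+2LQ)^{-1}g=a+b$ with*
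$$\|a\|_z\le7^t\|g\|_z,\qquad \|b\|_2\le2e^{-t/\sqrt L}\|g\|_2.$$

*Proof.* Symmetry and nonnegativity give $\|Qx\|_z\le\sum_v|x_v|(Qz)_v\le\|x\|_z$. In particular, the eigenvalues of $Q$ lie in $[0,1]$. So $X=I-2Q$ has operator norm at most $1$ for $\|\cdot\|_2$, and at most $3$ for $\|\cdot\|_z$.

Let $T_j$ be the Chebyshev polynomials. Since $|T_j|\le1$ on $[-1,1]$, we have $\|T_j(X)g\|_2\le\|g\|_2$. The recurrence $T_{j+1}(X)=2XT_j(X)-T_{j-1}(X)$ gives $\|T_j(X)g\|_z\le7^j\|g\|_z$ by induction.

Define $\rho\in(0,1)$ by $\frac{1+\rho}{1-\rho}=\sqrt{1+2L}$. Then $\rho\le e^{-2/\sqrt{1+2L}}\le e^{-1/\sqrt L}$, and
$$(1+\rho^2)I-2\rho X=(1-\rho)^2(I+2LQ).$$
The generating function $\frac{1-\rho^2}{1-2\rho x+\rho^2}=1+2\sum_{j\ge1}\rho^jT_j(x)$, valid for $|x|\le1$, now yields
$$(I+2LQ)^{-1}=\sum_{j\ge0}c_jT_j(X),\qquad c_0=\frac{1-\rho}{1+\rho},\quad c_j=2c_0\rho^j\ \ (j\ge1).$$
The $c_j$ are nonnegative and sum to one, and $\sum_{j\ge t}c_j\le2\rho^t$. Take $a=\sum_{j<t}c_jT_j(X)g$, and let $b$ be the rest of the series applied to $g$. ∎

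*Proof of Theorem 3.2.* For $\alpha\in[0,1]$, multiply the terms $i\in H_u$ in the first sum of (2) by $\alpha$, and call the minimizer $y^\alpha$. Then $y^1=y(H)$ and $y^0=y(H-u)$. The objective is $Br$-strongly convex, and its gradient is Lipschitz in $\alpha$, uniformly over $y\ge0$. Hence $y^\alpha$ is Lipschitz in $\alpha$.

*Optimality conditions.* Fix $\alpha$ and write $y=y^\alpha$. Let $w_i=\alpha e^{-y(O_i)}$ for $i\in H_u$, and $w_i=e^{-y(O_i)}$ otherwise. Let $\lambda_v$ be the load of $v$ under $w$. The KKT conditions are

$$
\lambda_v\le B(1+ry_v),\quad\text{with equality if }y_v>0. \tag{5}
$$

If $y_v>0$, then $1\le B\le\lambda_v\le me^{-y_v}$. Therefore every user satisfies

$$
y_v\le L,\qquad \lambda_v\le B':=2rLB=4r^2L^2D. \tag{6}
$$

*The derivative.* Let $\alpha\in(0,1)$ be a point where the derivative $\dot y$ exists, and let $A=\{v:y_v>0\}$. For $v\notin A$, the nonnegative function $y_v$ has a minimum at $\alpha$, so $\dot y_v=0$. For $v\in A$, equality in (5) holds in a neighborhood of $\alpha$. Differentiating it gives
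$$(M+BrI)\,\dot y_A=g,\qquad M_{vv'}=\sum_{i\in H_v\cap H_{v'}}w_i,\qquad g_v=\sum_{i\in H_v\cap H_u}e^{-y(O_i)},$$
where $v,v'$ range over $A$. The matrix $M$ is a Gram matrix with nonnegative entries.

*Conditioning.* Set $z_v=y_v+1/r$ for every user. For $v\in A$, condition (5) reads $\lambda_v=Brz_v\ge1$. Also $z(O_i)\le\ln(1/w_i)+1$ for every example. By Jensen's inequality,
$$(Mz_A)_v\le\sum_{i\in H_v}w_i\Big(\ln\frac1{w_i}+1\Big)\le\lambda_v\Big(\ln\frac m{\lambda_v}+1\Big)\le2LBr\,z_v.$$
So Lemma A.1 applies to $Q=M/(2LBr)$, and $\dot y_A=(I+2LQ)^{-1}g/(Br)$.

By (6), any two entries of $z$ differ by a factor of at most $2rL$. Since also $\|g\|_2\le\|g\|_1$, we obtain $\dot y\in\frac{\|g\|_1}{Br}\,\mathcal C$, where
$$\mathcal C=\big\{a+b:\ \|a\|_1\le2rL\,7^t,\ \ \|b\|_2\le2e^{-t/\sqrt L}\big\}.$$

*Integration.* By (6), $\|g\|_1\le r\sum_{i\in H_u}e^{-y(O_i)}\le r\min\{m,B'/\alpha\}$. Splitting the integral at $\alpha=1/m$ gives
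$$\int_0^1\frac{\|g\|_1}{Br}\,d\alpha\le\frac{1+B'L}{B}\le4rL^2.$$
The set $\mathcal C$ is the unit ball of a norm that does not depend on $\alpha$. Hence $y^1-y^0=\int_0^1\dot y\,d\alpha$ lies in $4rL^2\,\mathcal C$, as claimed. ∎

### A.3 Theorem 3.3 (Privacy of Algorithm 1)

*Proof.* Let $H'=H-u$, $y=y(H)$ and $y'=y(H')$. Write $y-y'=a+b$ as in Theorem 3.2, with $t$ from (3). Then $\|b\|_2\le\epsilon/(4r\Lambda)$.

For any price vector $p$, let $W_H(p)$ be the weights that Line 4 computes from $p$. We compare the outputs of the learner under three random weight vectors:
$$w^{(0)}=W_H(y+\sigma\xi),\qquad w^{(1)}=W_H(y-b+\sigma\xi),\qquad w^{(2)}=W_{H'}(y'+\sigma\xi).$$
The first is the run on $H$ and the last is the run on $H'$.

*The $\ell_2$ part.* We have $\sigma\ge\|b\|_2\sqrt{2\ln(5/\delta)}/(\epsilon/2)$. The Gaussian mechanism (Dwork and Roth, 2014, Theorem A.1) therefore gives $y+\sigma\xi\approx_{\epsilon/2,\delta/4}y-b+\sigma\xi$. By post-processing,
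$$\mathcal A(S_{w^{(0)}})\approx_{\epsilon/2,\,\delta/4}\mathcal A(S_{w^{(1)}}).$$

*The $\ell_1$ part.* There are at most $rm$ users, so the event $\mathcal E=\{\|\sigma\xi\|_\infty\le1/r\}$ fails with probability at most $2rm\,e^{-\Lambda}=\delta/16$. Fix $\xi$ in $\mathcal E$. Since $\|b\|_\infty\le1/r$,
$$w^{(1)}_i\le e^3e^{-y(O_i)},\qquad w^{(2)}_i\le e^2e^{-y'(O_i)}.$$
By (6), the loads under $w^{(1)}$ and $w^{(2)}$ are at most $e^3B'$ and $e^2B'$ respectively.

The price vectors behind $w^{(1)}$ and $w^{(2)}$ differ by exactly $a$. For $i\in H'$, this gives
$$|w^{(1)}_i-w^{(2)}_i|\le\big(w^{(1)}_i+w^{(2)}_i\big)\sum_{v\in O_i}|a_v|.$$
We sum over $i$, exchange the order of summation, and add the load of $u$:
$$\|w^{(1)}-w^{(2)}\|_1\le(e^3+e^2)B'\|a\|_1+e^3B'\le1600\,r^4L^57^tD=KD/16.$$
For this $\xi$, Lemma 3.1 shows that the two outputs are $(\epsilon/8,3\delta/16)$-indistinguishable. Averaging over $\xi$ and adding the failure probability of $\mathcal E$ gives $\mathcal A(S_{w^{(1)}})\approx_{\epsilon/2,\delta/4}\mathcal A(S_{w^{(2)}})$. The theorem follows from (4). ∎

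### A.4 Theorem 3.4 (Utility of Algorithm 1)

*Proof.* On the event $\mathcal E$ above, $\tilde w_i\ge w_i:=e^{-y(O_i)}$. So it suffices to prove both claims for $w$. By (5), a user of degree at most $D\le B$ has price zero, which proves the first claim.

Let $w^*\in\mathcal P_D(H)$. Since $1-w_i\le y(O_i)$,
$$\sum_iw_i^*(1-w_i)\le\sum_iw_i^*\,y(O_i)\le D\sum_vy_v.$$
Next, $w_i(1-w_i^*)\ge\max\{0,\,w_i-w_i^*\}$, and $0\le y(O_i)\le rL$ by (6). Every user with a positive price has load at least $B$ under $w$. Therefore
$$\sum_iw_i(1-w_i^*)\ge\frac1{rL}\sum_i(w_i-w_i^*)\,y(O_i)\ge\frac{B-D}{rL}\sum_vy_v\ge D\sum_vy_v.$$
Comparing the two displays gives $\sum_iw_i\ge\sum_iw_i^*$. ∎

### A.5 Theorem 3.6 (Privacy of Algorithm 2)

*Proof.* Let $\phi(x)=x(L+1-\ln x)$, with $\phi(0)=0$, and let $\Psi(w)=\sum_i\phi(w_i)$. The function $\phi$ is concave and increasing on $[0,1]$. Let $w$ and $w'$ be the weights for $H$ and $H-u$.

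*Stability of the weights.* The restriction of $w$ to $H-u$ is feasible for $H-u$. Together with Jensen's inequality, this gives
$$\Psi(w)-\Psi(w')\le\sum_{i\in H_u}\phi(w_i)\le m\,\phi(D/m)\le3DL.$$
All $w_i$ are positive, because $\phi'(0^+)=\infty$. Since $w'\in\mathcal P_D(H)$, first-order optimality of $w$ gives
$$\Psi(w)-\Psi(w')\ge\sum_i\Big(w_i'\ln\frac{w_i'}{w_i}-w_i'+w_i\Big).$$
The inequality $\ln x\le x-1$ implies $w_i'\ln(w_i'/w_i)\ge2w_i'-2\sqrt{w_iw_i'}$. Hence

$$
\sum_i\Big(\sqrt{w_i}-\sqrt{w_i'}\Big)^2\le3DL. \tag{7}
$$

Put $p=qw$, $p'=qw'$, $\Delta=p'-p$ and $\ell=\ln(4/\delta)$. By (7),
$$\tau:=\sum_i\frac{\Delta_i^2}{p_i+p_i'}\le6qDL\le\frac{\epsilon^2}{288\,\ell}.$$
Let $\eta=\epsilon/(8\ell)$ and $G=\{i:|\Delta_i|\le\eta p_i\}$. Let $p''$ agree with $p'$ on $G$ and with $p$ elsewhere.

*Large relative changes.* For $i\notin G$ we have $p_i+p_i'\le3|\Delta_i|/\eta$. Thus $\|p''-p'\|_1\le3\tau/\eta\le\epsilon/12$. By Lemma 3.1, $\mathcal A(S_{p''})\approx_{\epsilon/2,\delta/4}\mathcal A(S_{p'})$.

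*Small relative changes.* For $i\in G$, let $\pi_i=\min\{p_i,p_i'\}$. Both probabilities are at most $\min\{2\pi_i,1/2\}$, so $\sum_{i\in G}\Delta_i^2/\pi_i\le3\tau$.

Draw a set from the law of $S_p$ or of $S_{p''}$, and let $Z$ be its log-likelihood ratio against the other law. Then $Z=\sum_{i\in G}Z_i$, with independent terms. We have $|Z_i|\le|\Delta_i|/\pi_i$ if $i$ is drawn, and $|Z_i|\le2|\Delta_i|$ otherwise. Consequently
$$|Z_i|\le2\eta,\qquad \mathbb EZ_i^2\le4\Delta_i^2/\pi_i,\qquad \mathbb EZ_i\le2\Delta_i^2/\pi_i,$$
where the last bound uses $\mathrm{KL}\le\chi^2$.

Let $\beta=1/(2\eta)=4\ell/\epsilon\ge1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{\beta Z}\le e^{18\beta^2\tau}\le e^\ell$. By Markov's inequality, $\Pr[Z>\epsilon/2]\le e^{\ell-2\ell}=\delta/4$. Hence $S_p\approx_{\epsilon/2,\delta/4}S_{p''}$. Post-processing and (4) complete the proof. ∎

### A.6 Theorem 3.7 (Utility of Algorithm 2)

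*Proof.* Raising the weight of a $D$-light example to $1$ preserves feasibility, and $\phi$ is strictly increasing. So such an example has weight $1$.

Let $W=\sum_iw_i$, and assume that $H$ is nonempty. Some weight equals $1$ or some load equals $D$, so $W\ge1$. Since $\phi(x)\ge(L+1)x$ on $[0,1]$,
$$(L+1)\,\nu_D(H)\le\Psi(w)\le m\,\phi(W/m)\le(2L+1)\,W.\qquad∎$$

**Remark A.2 (Running time).** Both selections run in polynomial time, because approximate solutions suffice. For Algorithm 1, projected gradient descent on the smooth and strongly convex program (2) finds $y$ to $\ell_2$ accuracy $\sigma\delta/100$. For Algorithm 2, the ellipsoid method finds $w$ to $\ell_1$ accuracy $\delta/100$. In each case the output law changes by at most $\delta/100$ in total variation. The slack in (4) absorbs this, and the probabilities in Theorem 3.7 change by at most $q\delta/100$ in total.

### A.7 Theorem 4.1 (Limit of selection rules)

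*Proof.* Fix a user $u$ and let $\gamma=1/(2+2\epsilon_0m)$. On input $S$, let $\mathcal A$ output $1$ with probability $\gamma(1+\epsilon_0N)\le1/2$, where $N$ is the number of examples in $S$ owned by $u$. Otherwise it outputs $0$. Changing $N$ by one changes each output probability by a factor of at most $1+\epsilon_0$. So $\mathcal A$ is example-level $(\epsilon_0,0)$-DP.

On $H-u$ we always have $N=0$. Node-level privacy therefore gives $\gamma(1+\epsilon_0\mathbb EN)\le e^\epsilon\gamma+\delta$ on $H$. It follows that
$$\mathbb EN\le(2\epsilon+4m\delta)/\epsilon_0\le3\epsilon/\epsilon_0.$$
This holds for every $u$, so the vector of probabilities $\Pr[i\in S(H)]$ lies in $\mathcal P_{3\epsilon/\epsilon_0}(H)$. ∎

### A.8 Theorem 4.2 (Convex empirical risk minimization)

*Proof of (a).* We use full-batch noisy projected gradient descent with averaging as the learner (see Bassily et al., 2014). With $T=m^2$ steps and noise variance $\varsigma^2=O(T\ln(1/\delta_0)/\epsilon_0^2)$, it is example-level $(\epsilon_0,\delta_0)$-DP. Its expected excess risk on its own input is
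$$O\Big(\sqrt{(m^2+d\varsigma^2)/T}\Big)=O\Big(\sqrt{d\ln(1/\delta_0)}/\epsilon_0\Big).$$

Run it inside Algorithm 1 with parameters $(\epsilon/2,\delta)$ and a cap $D\le2m$. Each discarded example adds at most $2$ to the excess risk. By Theorem 3.4 and $\delta\le1/m$, the expected excess risk on $H$ is at most

$$
2\big(|H|-\nu_D\big)+\Gamma D+2,\qquad\text{where } \Gamma=CsK\sqrt{\ln(Km/\delta)} \tag{8}
$$

and $C\ge1$ is a constant.

*A good cap exists.* Write $c=\operatorname{cov}_s(H)$. If $c<s$, then $c=|H|$, and every output has excess risk at most $2c$. Otherwise, remove a user of maximum current degree, $s$ times in a row. This removes at most $c$ examples. The maximum degree never increases during this process, so it ends at most $c/s$. Hence some power of two $D^*\in[c/s,\,2c/s)$ satisfies $|H|-\nu_{D^*}\le c$.

*Choosing the cap.* Let $J=\lceil\log_2m\rceil+1$. For each $D\in\{1,2,\dots,2^{J-1}\}$, release $\hat\nu_D=\nu_D+D\zeta_D$, where the $\zeta_D$ are independent Laplace variables of scale $2J/\epsilon$. Removing a user changes $\nu_D$ by at most $D$, so this step is node-level $(\epsilon/2,0)$-DP. We then use the cap $\hat D$ that maximizes $\hat\nu_D-2\Gamma D$. By composition, the whole algorithm is $(\epsilon,\delta)$-DP.

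Since $\Gamma\ge(2J/\epsilon)\ln(mJ)$, all $|\zeta_D|$ are at most $\Gamma$ with probability at least $1-1/m$. In that case,
$$|H|-\nu_{\hat D}+\Gamma\hat D\le|H|-\nu_{D^*}+3\Gamma D^*\le c\,(1+6\Gamma/s).$$
By (8), the expected excess risk is at most $2c\,(1+6\Gamma/s)+4$, which has the stated form. ∎

*Proof of (b).* We use the inequality $\operatorname{cov}_j\ge(j/s)\operatorname{cov}_s$ for $j\le s$. It follows by assigning each covered example to one of the $s$ users and keeping the $j$ largest groups. Examples not mentioned below have content $0$.

Suppose first that $\sqrt d/\epsilon<24$, so that $s\le24$. Give all examples of a user of maximum degree the same content, either $(1,0,\dots,0)$ or its negative. The two data sets are fixed-graph neighbors. On one of them, $\hat\theta_1$ fails to have the correct sign with probability at least $(1-\delta)/(1+e^\epsilon)\ge1/8$. The expected excess risk is then at least $\operatorname{cov}_1/8\ge\operatorname{cov}_s/192$.

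Otherwise, let $j=\lfloor\sqrt d/(24\epsilon)\rfloor\ge s/48$. Partition $\operatorname{cov}_j$ examples into $j$ possibly empty groups, each with a common owner. Draw $\mu$ uniformly from $[-1,1]^d$. Given $\mu$, draw $X_1,\dots,X_j\in\{\pm1\}^d$ independently, with independent coordinates and mean $\mu$. Give every example in group $k$ the content $X_k/\sqrt d$.

Let $Z_k=\langle\hat\theta,X_k-\mu\rangle$. Differentiation followed by integration by parts gives the fingerprinting identity (Bun et al., 2017):
$$\sum_k\mathbb EZ_k=\sum_{l=1}^d\mathbb E\Big[(1-\mu_l^2)\,\frac{\partial}{\partial\mu_l}\mathbb E[\hat\theta_l\mid\mu]\Big]=2\,\mathbb E\langle\hat\theta,\mu\rangle.$$

Define $Z_k'$ in the same way as $Z_k$, but with $\hat\theta$ computed after resampling $X_k$ in the input. This input is a fixed-graph neighbor, so $Z_k\approx_{\epsilon,\delta}Z_k'$. Both variables are at most $2\sqrt d$ in absolute value. Moreover, $Z_k'$ has mean $0$ and variance at most $1$. Integrating the tails of the positive and negative parts gives
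$$\mathbb EZ_k\le\sinh\epsilon+4\delta\sqrt d\le4\epsilon.$$

Hence $\mathbb E\langle\hat\theta,\mu\rangle\le2j\epsilon$, and $\mathbb E\langle\hat\theta,X_k\rangle\le2j\epsilon+4\epsilon\le\sqrt d/4$ for every $k$. In contrast, the point $\theta=\operatorname{sign}(\mu)/\sqrt d$ has $\mathbb E\langle\theta,X_k\rangle=\sqrt d/2$. The expected excess risk is therefore at least $\operatorname{cov}_j/4\ge\operatorname{cov}_s/192$ on average over the contents, and so for some choice of them. ∎
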